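# Search-Trajectory Optimization Problems Without Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a smooth search-trajectory optimization problem that has no stationary point. One searcher moves in the plane at constant speed, with a free initial position and a heading confined to an interval shorter than $\pi$. It looks for six targets with analytic trajectories, and the detection rates are nonincreasing in range. Every Euler–Simpson discretization has a global minimizer. Nevertheless, the stationary points of these, or of any other consistent approximations, have no accumulation point. For fixed initial conditions and dynamics whose control Jacobian has full column rank, we prove that stationary points exist for all initial conditions, control sets, and search data if and only if global minimizers do. We also give a condition on the Hamiltonian that ensures a stationary point.

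**Keywords** Search theory · Consistent approximations · Parameter-distributed optimal control · Stationary points · Tsirelson's equation

**Mathematics Subject Classification** 49J15 · 49K15 · 49M25 · 90B40

## 1 Introduction

We examine whether discretized search problems can be relied upon to deliver a stationary search plan in the limit. A searcher, such as a patrol aircraft, seeks targets whose trajectories are known up to a random parameter. The planner minimizes the probability that no target is detected. Since this problem is nonconvex, numerical methods aim for stationary points.

Foraker, Royset, and Kaminer [1] discretize time by Euler's method and the parameter by Simpson's rule, and prove that the resulting nonlinear programs are consistent approximations as defined by Polak [3]. Hence, every accumulation point of their stationary points is stationary for the original problem. The algorithm in [2] builds on this result, and [4,5] obtain results of the same type for more general uncertain control problems. For control-affine systems, stronger convergence results are found in [6,7]. The assumptions in [1] permit dynamics that are nonlinear in the control, and it is natural to ask whether a better scheme could ensure that accumulation points exist.

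Classical examples do not answer this question. Minimizers can fail to exist because minimizing sequences chatter [8], and Pontryagin's conditions can have no solution; see, e.g., [9]. One may then pass to relaxed controls [10], settle for approximate stationarity [11], or impose a compactness condition [12]. However, stationarity in the sense of [1] asks only that the control satisfy the first-order condition for the Hamiltonian, and the usual chattering examples have many such controls. For instance, $u\equiv0$ is stationary for $\int_0^1(x^2-u^2)\,dt$ with $\dot x=u$, $x(0)=0$, and $|u|\le1$. Likewise, the nonconvergent gradient flows in [13] have a continuum of equilibria. We know of no earlier smooth problem with a convex compact control set, a fixed initial condition, and no state constraints that lacks stationary points altogether.

We construct such problems within the model of [1]. For any dynamics that satisfy a geometric condition at the fixed initial state, and any smooth parameter density, one target with an analytic trajectory suffices (Theorem 3.1). For a constant-speed searcher with a heading interval shorter than $\pi$, six targets suffice even when the initial position is free and the detection rates are nonincreasing functions of range (Theorem 4.1). The consistency theorem of [1] is not contradicted. Rather, its conditional form cannot be improved by higher-order schemes, adaptive meshes, or any other consistent discretization. Under a rank condition, we also determine exactly which dynamics exclude the phenomenon for all control sets and data (Theorem 5.1).

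The construction uses the parameter to compare the searcher's velocities at different times, so that a stationary control would have to solve a delay equation with no measurable solution. This equation is modeled on Tsirelson's stochastic equation without a strong solution [14] and its discrete-time version [15,16]. Related measurability obstructions are known for random fixed points [17] and Bayesian games [18]. The main work here is to build an objective function for which first-order stationarity alone forces the equation, and to do so with analytic target trajectories.

Section 2 recalls the model, and Sect. 3 contains the main construction. Section 4 treats range-dependent sensors and discretization. Section 5 gives conditions for existence, and Sect. 6 concludes.

## 2 Model and Notation

We need only one searcher. Its state $x^\eta$ solves
$$\dot x(t)=h(x(t),u(t)),\quad t\in[0,1],\qquad x(0)=\xi\in\mathbb R^n,$$
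where $\eta=(\xi,u)$. The control belongs to the set $\mathbf U_c$ of measurable functions with values in a nonempty, convex, and compact set $U_c$, which lies in an open convex set $U\subset\mathbb R^m$. The parameter $\alpha$ has density $\phi$ on a compact rectangle $A\subset\mathbb R^2$. Target $l=1,\dots,L$ follows $y^l(\cdot;\alpha)$ and is detected at the rate $r^l(x,y^l)\ge0$. The objective function is
$$f(\eta):=\int_A\exp(-z^\eta(\alpha))\phi(\alpha)\,d\alpha,\qquad z^\eta(\alpha):=\int_0^1\sum_{l=1}^Lr^l(x^\eta(t),y^l(t;\alpha))\,dt .$$

Problem $P$ minimizes $f$ over $\mathbf H_c:=\mathbb R^n\times\mathbf U_c$, a closed subset of $H_2:=\mathbb R^n\times L_2^m[0,1]$. Its optimality function is
$$\theta(\eta):=\min_{\eta'\in\mathbf H_c}Df(\eta;\eta'-\eta)+\tfrac12\|\eta'-\eta\|_{H_2}^2,$$
where $Df$ is the Gâteaux differential. We call $\eta$ *stationary* if $\theta(\eta)=0$ or, equivalently, if $Df(\eta;\eta'-\eta)\ge0$ for all $\eta'\in\mathbf H_c$. Local minimizers and solutions of Pontryagin's conditions are stationary.

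Problem $P_\xi$ is the version in which $\xi$ is fixed. We then write $x^u$, $z^u$, $f(u)$, and $\theta_\xi(u)$, and define stationarity in the same way. The Euclidean norm is $|\cdot|$.

Consistent approximations of $(P,\theta)$ are problems on subsets $X_N\subset\mathbf H_c$ that epiconverge to $P$ and whose optimality functions $\theta_N\le0$ satisfy
$$\eta_N\in X_N,\ \eta_N\to\eta\ \text{ in }H_2\quad\Longrightarrow\quad\limsup\theta_N(\eta_N)\le\theta(\eta)\tag{1}$$
along every subsequence. The problems $P_{NM}$ of [1] use controls that are constant on each of $N$ equal intervals, Euler's method for $x$ and $z$, and the composite Simpson rule on an $M_1\times M_2$ grid in $A$. They are consistent when $N$, $M_1$, and $M_2$ tend to infinity [1, Theorem 4.2].

## 3 Assumptions and Nonexistence of Stationary Points

The first assumption is in force throughout, and all data that we construct satisfy it. It implies the smoothness requirements in Assumptions 3.1 and 4.1 of [1].

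**Assumption 3.1** The function $h$ is continuously differentiable, and $h$, $h_x$, and $h_u$ are Lipschitz on $\mathbb R^n\times U$. The density $\phi$ is $C^4$, each $y^l$ is $C^\infty$, and each $r^l$ is $C^\infty$ with bounded derivatives of all orders.

The second assumption concerns the velocities available at $\xi$.

**Assumption 3.2** There are affine functions $S,Q:\mathbb R^n\to\mathbb R$, points $u^+,u^-\in U_c$, and $\gamma>0$ such that $S_0(v):=S(h(\xi,v))$ and $Q_0(v):=Q(h(\xi,v))$ satisfy

(i) $S_0(u^\pm)=\pm1$ and $Q_0(u^\pm)=0$,

(ii) $\pm\langle\nabla S_0(v),u^\pm-v\rangle\ge\gamma|u^\pm-v|$ for all $v\in U_c$, and

(iii) $(S_0(v),Q_0(v))\ne(0,0)$ for all $v\in U_c$.

Our main example is the constant-speed searcher
$$h(x,v)=(\cos v,\sin v),\qquad U_c=[-\bar v,\bar v],\qquad0<\bar v<\pi/2.\tag{2}$$
It satisfies Assumption 3.2 with $S(w)=w_2/\sin\bar v$, $Q(w)=w_1-\cos\bar v$, $u^\pm=\pm\bar v$, and $\gamma=\cot\bar v$.

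### 3.1 Two Intermediate Results

Given $T\in\,]0,1]$, let $\ell_k:=2^{-k}T$ and $B_k:=[\ell_k,2\ell_k[$ for $k\ge1$. For $t\in B_k$, let
$$(\tau(t),\varepsilon(t)):=\begin{cases}(t-\ell_k/2,\ 1),&t<3\ell_k/2,\\(t-\ell_k,\ -1),&t\ge3\ell_k/2.\end{cases}$$
Thus, $\tau$ translates each half of the block $B_k$ onto the earlier block $B_{k+1}$. We write $\|g\|_{(k)}^2:=\ell_k^{-1}\int_{B_k}g^2\,dt$. The first lemma shows that solutions of $s=\varepsilon\,(s\circ\tau)+q\circ\tau$ cannot stay away from $(s,q)=(0,0)$, even if summable errors are allowed.

**Lemma 3.1** *If $s,q:[0,T]\to\mathbb R$ are bounded and measurable and*
$$\sum_{k\ge1}\|s-\varepsilon\,(s\circ\tau)-q\circ\tau\|_{(k)}<\infty,$$
*then $\|s\|_{(k)}\to0$ and $\|q\|_{(k)}\to0$, as $k\to\infty$.*

*Proof* We work in $L_2[0,1]$, with $s_k(\lambda):=s(\ell_k(1+\lambda))$ and $q_k(\lambda):=q(\ell_k(1+\lambda))$. Let $(Wg)(\lambda):=g(2\lambda\bmod1)$, and let $Vg$ equal $Wg$ on $[0,\frac12[$ and $-Wg$ on $[\frac12,1[$. Then $V$ and $W$ are isometries with orthogonal ranges. The hypothesis reads $s_k=Vs_{k+1}+Wq_{k+1}+d_k$, with $\sum_k\|d_k\|<\infty$. By iteration,
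$$s_k-V^is_{k+i}=\sum_{j=0}^{i-1}V^jWq_{k+j+1}+\sum_{j=0}^{i-1}V^jd_{k+j}.\tag{3}$$
The ranges of $V^jW$, $j\ge0$, are mutually orthogonal. The left-hand side of (3) and its last sum are bounded in $i$, and therefore $\sum_j\|q_j\|^2<\infty$.

By induction on $i$, every function in the range of $V^i$ has mean zero on each dyadic interval of length $2^{1-i}$. Hence, the bounded sequence $V^is_{k+i}$ tends weakly to zero, as $i\to\infty$. Weak lower semicontinuity of the norm in (3) gives
$$\|s_k\|\le\Big(\sum_{j>k}\|q_j\|^2\Big)^{1/2}+\sum_{j\ge k}\|d_j\|,$$
which tends to zero. $\square$

We next consider the integral over $A$. Orthonormalizing $1,\alpha_1,\alpha_1^2,\dots$ in $L_2(\phi\,d\alpha)$ and discarding the constant, we obtain orthonormal polynomials $\psi_1,\psi_2,\dots$ with mean zero. Let $\|\cdot\|_\infty$ be the maximum norm on $A$. Given tolerances $\rho_j\in\,]0,1]$, we use amplitudes $a_j>0$ such that
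$$\sum_j a_j/\rho_j\le\tfrac18,\qquad\sum_ja_j^{1/2}\|\psi_j\|_\infty\le1.\tag{4}$$

**Lemma 3.2** *Let (4) hold, let $|b_j|\le a_j$ for all $j$, and set*
$$w:=\sum_jb_j\psi_j,\qquad\hat b_j:=-\int_A\psi_je^{-w}\phi\,d\alpha,\qquad\Gamma:=\sum_j\rho_ja_j|\hat b_j|.$$
*Then $\Gamma<\infty$ and, with $\|\cdot\|$ the $\ell_2$-norm,*

*(i) $\|b\|^3\le\Gamma$,*

*(ii) $\sum_{j\in J}\hat b_jb_j\ge-\Gamma$ for every index set $J$, and*

*(iii) $1\le\int_Ae^{-w}\phi\,d\alpha\le1+\|b\|^2$.*

*Proof* Since $a_j\le1$ and $|b_j|\le(a_j\|b\|)^{1/2}$, (4) gives $\|w\|_\infty\le\min\{1,\|b\|^{1/2}\}$. For $|w|\le1$, we have
$$0\le e^{-w}-1+w\le w^2,\qquad w(1-e^{-w})\ge w^2/2.$$
The first inequality yields (iii). Since $\hat b_j=\int_A\psi_j(1-e^{-w})\phi\,d\alpha$, it also yields $\|\hat b-b\|\le\|w\|_\infty\|b\|$ by Bessel's inequality. In particular, $|\hat b_j|\le2\|b\|$ and $\Gamma<\infty$. The second inequality and the Cauchy–Schwarz inequality give
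$$\tfrac12\|b\|^2\le\sum_j\hat b_jb_j\le\sum_ja_j|\hat b_j|\le\Gamma^{1/2}\Big(\sum_ja_j|\hat b_j|/\rho_j\Big)^{1/2}\le\tfrac12\Gamma^{1/2}\|b\|^{1/2},$$
which is (i). Finally, $\hat b_jb_j\ge-(\hat b_j-b_j)^2$ and $\|\hat b-b\|^2\le\|b\|^3\le\Gamma$, which proves (ii). $\square$

### 3.2 Construction of the Target

**Theorem 3.1** *Let $h$, $U_c$, $\xi$, and $\phi$ satisfy Assumptions 3.1 and 3.2. There are a single target trajectory $y=(y_0,y'):[0,1]\times A\to\mathbb R\times\mathbb R^n$, which is entire in $(t,\alpha)$, and a detection rate $r$, which equals $y_0+\langle y',x\rangle$ near all pairs of states that can occur, such that*

*(i) $P_\xi$ has no stationary point, and*

*(ii) there is $c<\infty$ such that $f(u)-\inf_{\mathbf U_c}f\le c|\theta_\xi(u)|^{1/3}$ for all $u\in\mathbf U_c$.*

*Moreover, $\int_0^1y'(t;\alpha)\,dt=0$ for all $\alpha$, and $y$ can be taken uniformly as close to $(1,0)$ as desired.*

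*Proof* We proceed in five steps.

*Step 1: Constants.* Integrating Assumption 3.2(ii) along the segment from $v$ to $u^\pm$ gives $1\mp S_0(v)\ge\gamma|u^\pm-v|$. The function $Q_0$ is Lipschitz and vanishes at $u^\pm$. After multiplying $Q$ by a small positive number and decreasing $\gamma$, we may therefore assume that
$$|S_0|+|Q_0|\le1,\qquad S_0^2+Q_0^2\ge\gamma\qquad\text{on }U_c.\tag{5}$$
In particular, $\gamma\le1$.

For $u\in\mathbf U_c$, write $x=x^u$, $S_t(v):=S(h(x(t),v))$, and $Q_t(v):=Q(h(x(t),v))$. Let $s(t):=S(\dot x(t))$ and $q(t):=Q(\dot x(t))$. For $u'\in\mathbf U_c$ and $\delta u:=u'-u$, let $\delta x$ solve $\delta\dot x=h_x\delta x+h_u\delta u$, $\delta x(0)=0$. Let $\delta s$ and $\delta q$ be the linear parts of $S$ and $Q$ applied to $\delta\dot x$.

By Gronwall's inequality, $x(t)-\xi$ and $\delta x(t)$ are $O(t)$, uniformly in $u$ and $u'$. Hence, there is $c_0\ge1$, independent of $u$ and $u'$, such that for all $v\in U_c$ and almost all $t$,
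$$|S_t(v)-S_0(v)|+|Q_t(v)-Q_0(v)|+|\nabla S_t(v)-\nabla S_0(v)|\le c_0t,\tag{6}$$
$$|\delta s(t)-\langle\nabla S_t(u(t)),\delta u(t)\rangle|\le c_0t,\tag{7}$$
$$\max\{|\nabla S_t(v)|,\ |\dot x(t)|,\ |\delta\dot x(t)|,\ |\delta s(t)|+|\delta q(t)|\}\le c_0.\tag{8}$$
We set
$$c_1:=7c_0^2/\gamma,\qquad T:=(2c_1)^{-2},\qquad\Lambda_k:=\prod_{i=1}^k\big(1+2c_1/\sqrt{\ell_i}\big).$$
Then $c_0T\le\gamma/2$, $\sqrt T\le1/14$, and $c_1\ell_k\le\sqrt{\ell_k}/2$.

*Step 2: Test functionals.* For $t\in B_k$, define the residual
$$R(t):=s(t)-G(t),\qquad G(t):=(1-\sqrt{\ell_k})\big[\varepsilon(t)s(\tau(t))+q(\tau(t))\big].$$
By (5) and (6), $|s|+|q|\le2$ and $|R|\le4$ on $]0,T[$. Since $\tau(t)<\ell_k$, we also have
$$|G(t)|\le1-\sqrt{\ell_k}+c_0\ell_k,\qquad t\in B_k.\tag{9}$$

Take the orthonormal cosine basis of each $L_2(B_k)$, extend its elements by zero, and list all these functions in one sequence $\chi_1,\chi_2,\dots$. Let $k(j)$ be the index of the block of $\chi_j$, so that $|\chi_j|\le(2/\ell_{k(j)})^{1/2}$. We choose the tolerances
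$$\rho_j:=2^{-j-2}\sqrt{\ell_{k(j)}}\big/\Lambda_{k(j)}.\tag{10}$$
Since $S$ and $Q$ are affine and $\tau$ is a piecewise translation,
$$\zeta_j^0(u):=\int\chi_jR\,dt=\beta_j+\int_0^1\langle E_j^0(t),\dot x(t)\rangle\,dt$$
for a constant $\beta_j$ and a bounded measurable function $E_j^0$, both independent of $u$. Polynomials that vanish at 0 and 1 are dense in $L_1[0,1]$. We choose a vector $E_j$ of such polynomials with $c_0\|E_j-E_j^0\|_{L_1}\le\rho_j$, and let
$$\zeta_j(u):=\beta_j+\int_0^1\langle E_j,\dot x\rangle\,dt=\beta_j-\int_0^1\langle\dot E_j,x\rangle\,dt.$$
Let $\delta R$ be defined as $R$, with $(\delta s,\delta q)$ in place of $(s,q)$. By (8),
$$|\zeta_j(u)-\zeta_j^0(u)|\le\rho_j,\qquad\Big|D\zeta_j(u;\delta u)-\int\chi_j\,\delta R\,dt\Big|\le\rho_j.\tag{11}$$
Furthermore, $|\zeta_j(u)|\le4\sqrt T+\rho_j\le1$.

*Step 3: The target.* Let
$$y_0(t;\alpha):=1+\sum_ja_j\beta_j\psi_j(\alpha),\qquad y'(t;\alpha):=-\sum_ja_j\psi_j(\alpha)\dot E_j(t).$$
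Every term is a polynomial. Given $\epsilon>0$, we take $a_j>0$ so small that (4) holds and the $j$th terms are bounded by $2^{-j}\epsilon$ at all complex points within distance $j$ of $[0,1]\times A$. Then $y$ is entire and has the two properties stated last in the theorem.

For small $\epsilon$, we have $y_0+\langle y',x\rangle\ge1/2$ on the bounded set of pairs of states that can occur. We obtain $r$ by multiplying $y_0+\langle y',x\rangle$ by a smooth nonnegative cutoff that equals one near the closure of this set and has compact support in $\{y_0+\langle y',x\rangle>0\}$. Consequently,
$$z^u(\alpha)=1+\sum_jb_j\psi_j(\alpha),\qquad b_j:=a_j\zeta_j(u).$$
Lemma 3.2 applies to $b$. With $\mu_j:=a_j\hat b_j$, we have $\Gamma=\sum_j\rho_j|\mu_j|$ and, by dominated convergence,
$$Df(u;\delta u)=e^{-1}\sum_j\mu_jD\zeta_j(u;\delta u).\tag{12}$$

*Step 4: Near-stationarity forces $b$ to be small.* Fix $u\in\mathbf U_c$ and $\Delta\ge0$ such that
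$$Df(u;u'-u)\ge-e^{-1}\Delta\qquad\text{for all }u'\in\mathbf U_c.\tag{13}$$
We claim that $\Gamma\le\Delta$. Let
$$\pi_k:=\sum_{j:\,k(j)=k}\mu_j\chi_j,\qquad\nu_k:=\int|\pi_k|\,dt.$$
We estimate $\nu_1,\nu_2,\dots$ in turn, that is, backward in time.

Fix $k$. On $B_k$, let $u'(t):=u^-$ where $\pi_k(t)\ge0$ and $u'(t):=u^+$ where $\pi_k(t)<0$. Outside $B_k$, let $u':=u$. Since $\delta\dot x=0$ on $[0,\ell_k[$, we have $\delta R=0$ on $B_i$ for $i>k$, and $\delta R=\delta s$ on $B_k$. On the other blocks, $|\delta R|\le2c_0$. Thus, (11)–(13) give
$$-\Delta-\Gamma\le\int_{B_k}\pi_k\,\delta s\,dt+2c_0\sum_{i<k}\nu_i.$$
By Assumption 3.2(ii), (6), (7), and $c_0T\le\gamma/2$,
$$\pi_k\,\delta s\le-\tfrac\gamma2|\pi_k||\delta u|+2c_0\ell_k|\pi_k|\qquad\text{on }B_k.$$
It follows that
$$\int_{B_k}|\pi_k||\delta u|\,dt\le\frac2\gamma\Big(\Delta+\Gamma+2c_0\ell_k\nu_k+2c_0\sum_{i<k}\nu_i\Big).\tag{14}$$

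On $B_k$, (6) gives $\pi_kS_t(u'(t))\le(-1+2c_0\ell_k)|\pi_k|$, and (8) gives $|s(t)-S_t(u'(t))|\le c_0|\delta u(t)|$. Together with (9), these imply
$$\pi_kR\le c_0|\pi_k||\delta u|-\big(\sqrt{\ell_k}-3c_0\ell_k\big)|\pi_k|.\tag{15}$$
On the other hand, $\mu_j\zeta_j(u)=\hat b_jb_j$, so (11) and Lemma 3.2(ii) yield
$$\int_{B_k}\pi_kR\,dt=\sum_{j:\,k(j)=k}\mu_j\zeta_j^0(u)\ge\sum_{j:\,k(j)=k}\hat b_jb_j-\Gamma\ge-2\Gamma.\tag{16}$$
We integrate (15), insert (14) and (16), and use $3c_0+4c_0^2/\gamma\le c_1$ and $2+2c_0/\gamma\le c_1$ to obtain
$$\tfrac12\sqrt{\ell_k}\,\nu_k\le\big(\sqrt{\ell_k}-c_1\ell_k\big)\nu_k\le c_1\Big(\Delta+\Gamma+\sum_{i<k}\nu_i\Big).$$
By induction, $\Delta+\Gamma+\sum_{i\le k}\nu_i\le\Lambda_k(\Delta+\Gamma)$ for all $k$.

Since $\mu_j=\int\pi_{k(j)}\chi_j\,dt$, we have $|\mu_j|\le(2/\ell_{k(j)})^{1/2}\Lambda_{k(j)}(\Delta+\Gamma)$. In view of (10),
$$\Gamma=\sum_j\rho_j|\mu_j|\le\tfrac12(\Delta+\Gamma).$$
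As $\Gamma$ is finite, the claim follows. By Lemma 3.2(i), (13) therefore implies
$$\|b\|^3\le\Delta.\tag{17}$$

*Step 5: Conclusion.* If $u$ were stationary, then (17) would hold with $\Delta=0$. Hence, $\zeta_j(u)=0$ and $|\zeta_j^0(u)|\le\rho_j$ for all $j$. Parseval's identity and (10) would give
$$\sum_k\|R\|_{(k)}\le\sum_j\rho_j\big/\sqrt{\ell_{k(j)}}<\infty.$$
On $B_k$, $R$ differs from $s-\varepsilon\,(s\circ\tau)-q\circ\tau$ by at most $2\sqrt{\ell_k}$, which is summable. By Lemma 3.1, $\|s\|_{(k)}^2+\|q\|_{(k)}^2\to0$. However, (5) and (6) show that the lower limit of this sequence is at least $\gamma$. This contradiction proves (i).

For (ii), we may assume $0<|\theta_\xi(u)|\le1$, in view of (i) and $0\le f\le1$. Let $d$ be the diameter of $U_c$. For $u'\in\mathbf U_c$ and $\lambda\in\,]0,1]$,
$$\theta_\xi(u)\le\lambda Df(u;u'-u)+\lambda^2d^2/2.$$
Taking $\lambda=|\theta_\xi(u)|^{1/2}$ gives (13) with $\Delta=e(1+d^2/2)|\theta_\xi(u)|^{1/2}$. By Lemma 3.2(iii) and (17), $\inf f\ge e^{-1}$ and $f(u)\le e^{-1}(1+\Delta^{2/3})$. This proves (ii). $\square$

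By part (ii), nearly stationary controls for this problem are nearly globally optimal. Such controls exist by Ekeland's principle [11], but no sequence of them with $\theta_\xi\to0$ can converge in $L_2$.

## 4 Range-Dependent Sensors and Discretization

The detection rate in Theorem 3.1 is not a function of range, and the initial condition is fixed. We remove both features by using several targets.

**Theorem 4.1** *Let the searcher be given by (2), and let $\phi$ be a positive $C^4$ density. There are six real-analytic target trajectories $y^l:[0,1]\times A\to\mathbb R^2$ and nonincreasing $C^\infty$ functions $g^l:[0,\infty[\,\to[0,\infty[$ such that, with $r^l(x,y):=g^l(|x-y|^2)$,*

*(i) every $P_{NM}$ has a global minimizer, and all its stationary points satisfy $|\xi|<4$, but*

*(ii) $P$ has no stationary point.*

*Proof* Let $(y_0,y')$ be given by Theorem 3.1 for $\xi=0$, with $|y_0-1|\le1/2$ and $|y'|\le1/2$. Let $f_0(u)$ be the objective function of that problem.

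Targets 1 and 2 follow
$$y^{1,2}:=y'/4\pm(d,0),\qquad d:=\big[(3-y_0-|y'|^2/8)/2\big]^{1/2}.$$
These trajectories are real analytic and satisfy $|y^{1,2}|<2$. We let $g^1(\sigma)=g^2(\sigma):=50-\sigma$ for $\sigma\le49$. For $|x|\le5$, the two rates add up to
$$97-2|x|^2+y_0+\langle y',x\rangle.\tag{18}$$

Targets 3, 4, and 5 rest at the vertices of an equilateral triangle inscribed in the circle $|y|=20$. For these targets, we let $g^l(\sigma):=(800-\frac13-\sigma)^2$ for $\sigma\le625$. We have $\sum_{l=3}^5y^l=0$ and $\sum_{l=3}^5\langle x,y^l\rangle^2=600|x|^2$. Hence, for $|x|\le5$, their rates add up to
$$3\big(400-\tfrac13-|x|^2\big)^2+2400|x|^2=3\big(400-\tfrac13\big)^2+2|x|^2+3|x|^4.\tag{19}$$
We extend $g^1,\dots,g^5$ to smooth nonincreasing functions that vanish for $\sigma\ge900$. The sum of the first five rates then vanishes for $|x|\ge50$. Let $c_2>0$ bound the norm of its gradient in $x$.

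Target 6 rests at the origin, and $g^6(\sigma):=\int_\sigma^\infty\kappa$. Here, $\kappa$ is smooth, is positive on $]0,\infty[$, equals $e^{-\sigma}$ for large $\sigma$, and satisfies
$$\kappa(\sigma)=6\sigma\ \text{ on }[0,4],\qquad\kappa(\sigma)>6\sigma\ \text{ on }]4,25],\qquad\kappa\ge c_2\ \text{ on }[9,2500].$$
Let $\omega(\sigma):=\int_0^\sigma(\kappa(\lambda)-6\lambda)\,d\lambda$. By (18) and (19), the total rate for $|x|\le5$ is
$$\text{const}+y_0+\langle y',x\rangle-\omega(|x|^2).\tag{20}$$

We note that a change of $\xi$ translates the trajectory and that $|x^\eta(t)-\xi|\le1$. First, let $|\xi|\ge4$. If $|x-\xi|\le1$, then $\langle x,\xi/|\xi|\rangle\ge3$. At such a point, the derivative of the total rate in the direction $\xi/|\xi|$ is at most $-6\kappa(|x|^2)+c_2$ when $|x|\le50$, and at most $-6\kappa(|x|^2)$ otherwise. It is negative in both cases. Therefore, $Df(\eta;(\xi,0))>0$, and $\eta$ is not stationary.

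The same argument applies to $P_{NM}$, because the Euler points also lie within distance 1 of $\xi$ and the Simpson weights are positive. Its objective function thus increases strictly along rays in $\{|\xi|\ge4\}$, and attains its infimum on the compact set where $|\xi|\le4$. This proves (i).

Second, suppose that $\eta=(\xi,u)$ is stationary for $P$, so that $|\xi|<4$. By (20) and $\int_0^1y'\,dt=0$, there is a constant $c_3>0$ such that
$$f(\eta)=c_3\exp\Big(\int_0^1\omega(|x^\eta(t)|^2)\,dt\Big)f_0(u)\tag{21}$$
whenever $|\xi|<4$. Stationarity in the directions $\pm(\xi,0)$ gives
$$\int_0^1\omega'(|x^\eta(t)|^2)\langle x^\eta(t),\xi\rangle\,dt=0.$$
If $|x^\eta(t)|>2$ for some $t$, then $|\xi|>1$ and $\langle x^\eta(t),\xi\rangle\ge|\xi|(|\xi|-1)>0$ for all $t$. The integral would then be positive. Hence, $|x^\eta|\le2$, and $\omega$ and $\omega'$ vanish along the trajectory. By (21), $Df(\eta;(0,\delta u))=c_3Df_0(u;\delta u)$. Thus, $u$ is stationary for $f_0$, contrary to Theorem 3.1. $\square$

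The large numerical values of the rates are immaterial. Multiplying all six rates by $\lambda\in\,]0,1]$ replaces $a_j$ by $\lambda a_j$, which preserves (4) and the conclusions.

**Corollary 4.1** *Consider any consistent approximations of the pair $(P,\theta)$ in Theorem 4.1, and let $\eta_N\in X_N$ satisfy $\theta_N(\eta_N)\to0$. Then $\{\eta_N\}$ has no accumulation point in $H_2$. Moreover, no subsequence of $\{x^{\eta_N}\}$ converges uniformly to a feasible trajectory.*

*Proof* An accumulation point would belong to $\mathbf H_c$ and would be stationary by (1), which is impossible. Next, suppose that $x^{\eta_N}\to x^\eta$ uniformly along a subsequence, with $\eta\in\mathbf H_c$. The velocities then converge weakly in $L_2$. Since they and their limit all have norm one, they converge strongly. The map $v\mapsto(\cos v,\sin v)$ has a Lipschitz inverse on the image of $U_c$, so $\eta_N\to\eta$ along the subsequence. This contradicts the first assertion. $\square$

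For the scheme of [1], stationary points therefore exist at every level of discretization and are bounded in $H_2$, but they do not accumulate as the level tends to infinity. Their weak accumulation points are not stationary either. Similarly, any algorithm whose accumulation points are guaranteed to be stationary has no accumulation point on this problem.

## 5 Conditions for Existence

We first characterize the dynamics for which stationary points always exist. The Appendix states the two published theorems used in this section.

**Theorem 5.1** *Let $h_u(x,v)$ have rank $m$ on $\mathbb R^n\times U$. The following are equivalent.*

*(i) For every $x$, $h(x,\cdot)$ maps each line segment in $U$ onto a line segment.*

*(ii) $P_\xi$ has a global minimizer for every $\xi$, every nonempty convex compact $U_c\subset U$, and all densities, targets, and rates that satisfy Assumption 3.1.*

*(iii) $P_\xi$ has a stationary point for all such data.*

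*Proof* If (i) holds, then $h(x,U_c)$ is convex for every $x$. By Filippov's theorem, the trajectories form a compact set in the uniform norm. Since $f$ is a continuous function of the trajectory, (ii) follows. Clearly, (ii) implies (iii).

Suppose that (i) fails at $x=\xi$. Then $h(\xi,\cdot)$ maps some segment onto a regular $C^1$ curve whose unit tangent is not constant. Choose a point of the segment in no neighborhood of which this tangent is constant, and let $a$ be the tangent there. On a short closed subsegment that is a relative neighborhood of this point, $\langle a,h(\xi,\cdot)\rangle$ has a positive derivative. The image of the subsegment is thus parametrized by a continuous function $F$ on an interval, with $\langle a,F(\lambda)\rangle=\lambda$, and $F$ is not affine.

A continuous function that preserves midpoints is affine. Hence, there are $\lambda_-<\lambda_+$, with midpoint $\lambda_0$, such that $F(\lambda_0)\ne\frac12(F(\lambda_-)+F(\lambda_+))$. The average on the right is the only point $w$ on the line through $F(\lambda_\pm)$ with $\langle a,w\rangle=\lambda_0$. Consequently, $F(\lambda_0)$ is not on this line.

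Let $u^\pm$ be the controls corresponding to $\lambda_\pm$, and let $U_c$ be the segment between them. Let
$$S(w):=2(\langle a,w\rangle-\lambda_0)/(\lambda_+-\lambda_-),$$
and let $Q$ be an affine function that vanishes at $F(\lambda_\pm)$ but not at $F(\lambda_0)$. Assumption 3.2 then holds, and Theorem 3.1 shows that (iii) fails. $\square$

For an individual problem, stationary points can exist without minimizers. To give a sufficient condition, we let $p^u$ solve
$$\dot p=-h_x(x^u,u)^\top p+\int_Ae^{-z^u(\alpha)}\sum_{l=1}^L\nabla_xr^l(x^u,y^l)\,\phi(\alpha)\,d\alpha,\qquad p(1)=0.\tag{22}$$
Integration by parts gives $Df(u;\delta u)=\int_0^1\langle p^u,h_u(x^u,u)\delta u\rangle\,dt$. Let $Z$ be the uniform closure of $\{(x^u,p^u):u\in\mathbf U_c\}$, which is compact by the Arzelà–Ascoli theorem. The next proof follows a standard route for lower semicontinuous differential inclusions [20,21].

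**Proposition 5.1** *Assume that, for every $(x,p)\in Z$ and almost every $t$, the Hamiltonian $v\mapsto\langle p(t),h(x(t),v)\rangle$ has finitely many local minimizers on $U_c$. Then $P_\xi$ has a stationary point.*

*Proof* For $(x,p)\in Z$, let $\mathcal F(x,p)\subset L_1$ consist of the controls $u$ for which $u(t)$ is a local minimizer of the Hamiltonian for almost every $t$. This set contains a measurable selection of global minimizers. It is decomposable, and it is closed by the finiteness hypothesis. That hypothesis also makes the local minimizers strict for almost every $t$, since a nonstrict local minimizer is a limit of other local minimizers.

We show that $\mathcal F$ is lower semicontinuous. Let $(x_i,p_i)\to(x,p)$ in $Z$, and let $u\in\mathcal F(x,p)$. For a positive integer $j$, let $v_{ij}(t)$ be a measurable minimizer of the $i$th Hamiltonian over $\{v\in U_c:|v-u(t)|\le1/j\}$. Define $u_{ij}(t):=v_{ij}(t)$ if $|v_{ij}(t)-u(t)|<1/j$, and let $u_{ij}(t)$ be a measurably chosen global minimizer otherwise. Then $u_{ij}\in\mathcal F(x_i,p_i)$.

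For almost every $t$, strictness implies that $u_{ij}(t)\to u(t)$, as $i\to\infty$, whenever $j$ is sufficiently large, depending on $t$. By Fatou's lemma,
$$\limsup_i\operatorname{dist}_{L_1}(u,\mathcal F(x_i,p_i))\le\int_0^1\limsup_i|u_{ij}(t)-u(t)|\,dt.$$
The right-hand side tends to zero, as $j\to\infty$, which proves lower semicontinuity.

Fryszkowski's theorem provides a continuous selection $\Phi$ of $\mathcal F$. The map $u\mapsto\Phi(x^u,p^u)$ takes the closed convex set $\mathbf U_c\subset L_1$ continuously into its compact subset $\Phi(Z)$. By Schauder's theorem, it has a fixed point $u$. For almost every $t$, local minimality gives $\langle p^u(t),h_u(x^u(t),u(t))(v-u(t))\rangle\ge0$ for all $v\in U_c$. Hence, $u$ is stationary. $\square$

For example, let $\dot x=(u,u^2)$, $\xi=0$, and $U_c=[-1,1]$, and let the detection rate be $2+x_2-x_1^2$ near the reachable set. The supremum $5/2$ of $z^u$ is not attained, so there is no minimizer. However, $p_2^u(t)=-(1-t)f(u)$, and $f$ is bounded away from zero. The Hamiltonian is therefore strictly concave for all $(x,p)\in Z$ and $t<1$, and Proposition 5.1 applies. It continues to apply if we add any targets whose rates depend on the searcher only through $x_1$.

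In Theorem 3.1, by contrast, $b\to0$ along any sequence with $\theta_\xi\to0$. The forcing term in (22) then tends to $e^{-1}\int_Ay'\phi\,d\alpha=0$. Thus, $Z$ contains a pair with $p\equiv0$, for which the Hamiltonian is constant.

## 6 Conclusions

We show that a search-trajectory optimization problem can satisfy the assumptions of [1], have analytic target trajectories and range-dependent sensors, and still have no stationary point. Under those assumptions, no discretization scheme can guarantee convergence to a stationary control, even along a subsequence. Such a guarantee requires relaxed controls or further hypotheses. For fixed initial conditions, control-affine dynamics, such as those of a searcher steered by its turn rate, are not affected.

Our target trajectories are specially designed, and we do not claim that the phenomenon is generic. The construction uses infinitely many orthonormal functions of the parameter, so it does not decide whether problems with finitely many scenarios and a fixed initial condition always have stationary points. It also leaves open the case of heading intervals of length at least $\pi$.

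## Appendix: Compactness and Selection Theorems

**Filippov's theorem** [19] *Let $h$ satisfy Assumption 3.1, let $U_c\subset U$ be compact, and let $h(x,U_c)$ be convex for every $x$. For fixed $\xi$, the set $\{x^u:u\in\mathbf U_c\}$ is compact in $C([0,1];\mathbb R^n)$.*

A subset of $L_1([0,1];\mathbb R^m)$ is *decomposable* if, along with $u$ and $u'$, it contains $1_Eu+(1-1_E)u'$ for every measurable $E\subset[0,1]$.

**Fryszkowski's theorem** [20] *Every lower semicontinuous set-valued map from a compact metric space to $L_1([0,1];\mathbb R^m)$ with nonempty, closed, and decomposable values has a continuous selection.*
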